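# The Complexity of Polyhedral Control Lyapunov Functions under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the size of a nearly optimal polyhedral control Lyapunov function (CLF) depends on the sampling time. With $n$ states, about $\varepsilon^{-n/2}$ affine pieces approximate a quadratic value function to accuracy $\varepsilon$. We show that, under fast sampling, the control Lyapunov inequality raises this number to $\varepsilon^{-\kappa}$, where $\kappa>n/2$ is determined by the Lie brackets of the closed-loop matrices. Matching lower and upper bounds are proved, for facets and for vertices, for nominal linear-quadratic problems and for min-max problems with lossless multiplicative uncertainty. In the nominal case, we also determine the transition from slow to fast sampling. The same method gives the sharp size of invariant polytopes for a class of weakly damped differential inclusions.

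**Keywords:** Linear Systems, Control Lyapunov Functions, Polyhedral Computing, Uncertain Control Systems, Lie Brackets

## 1 Introduction

Houska, Müller and Villanueva [1] compute CLFs with polyhedral epigraphs by solving a single convex program. The numbers of facets and vertices are chosen in advance. They determine the size of the program and of the resulting explicit controller, and no prediction horizon enters. This raises a question. If a plant is sampled ever faster, its transients last for ever more steps. Must the template grow to maintain a given accuracy, and which properties of the plant decide by how much?

Approximation theory supplies a benchmark. Following work on convex bodies by Dudley [3] and Gruber [4], Gaubert, McEneaney and Qu [5] show that a smooth, strongly convex value function requires on the order of $\varepsilon^{-n/2}$ affine pieces. Templates that approximate all convex bodies are constructed in [2]. These approximation theorems do not require the approximant to satisfy a Lyapunov inequality.

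Polyhedral Lyapunov functions in continuous time have long been obtained from Euler discretizations [6]. Guglielmi, Laglia and Protasov [7] place vertices along sampled trajectories and prove an error bound that is linear in the sampling time. They also note that the earlier ray-gridding methods use about $\varepsilon^{1-n}$ vertices. In the plane, it is classical that a rotation with damping $\varepsilon$ requires an invariant polygon with about $1/\varepsilon$ vertices; compare [8]. Ahmadi and Jungers [9] show that no bound in terms of the dimension alone exists for switched systems. To our knowledge, sharp orders in general dimension, and their dependence on Lie brackets, have not been identified.

### 1.1 Contribution

Let $n_j$ be the generic dimension of the space spanned by the optimal closed-loop vector fields and their Lie brackets of length at most $j$, with $n_0=0$. Theorem 1 shows that, for sampling times $\tau\le c\varepsilon$, the least number of facets and the least number of vertices of an $\varepsilon$-optimal polyhedral CLF both have order $\varepsilon^{-\kappa}$, where

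$$\kappa=\frac n2+\frac12\sum_{j\ge1}\frac{n_j-n_{j-1}}{2j-1}.\tag{1}$$

Thus, the complexity stays bounded as $\tau\to0$, but the value function does not determine it. Section 6 gives five plants with the same continuous-time value function and optimal feedback whose exponents are $5/2$, $3$, $49/15$, $11/3$ and $4$.

For nominal systems, Theorem 2 gives the order $\varepsilon^{-n/2}\big(1+\sqrt\varepsilon/(\varepsilon+\tau)\big)$ for all small $\varepsilon$ and $\tau$. Theorem 3 treats invariant polytopes.

The lower bound adapts Hörmander's commutator argument [10]. The construction uses scaled charts in the spirit of Nagel, Stein and Wainger [11] and Street [12], glued by Assouad's coloring argument [13]. We prove the versions that we need.

### 1.2 Overview

- Section 2 defines the problem class and its bracket weights.
- Section 3 proves a lower bound for piecewise affine approximation.
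- Section 4 constructs node sets that attain this bound.
- Section 5 proves the three complexity theorems.
- Section 6 gives examples, and Section 7 concludes.

### 1.3 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about $0$, and $M^\circ(p)=\sup_x\,(p\cdot x-M(x))$ for the convex conjugate. The constants $c,C>0$, and those in $O(\cdot)$, may depend on the problem data. They never depend on the small parameters $\varepsilon,\tau,h$. The notation $f\asymp g$ means $cg\le f\le Cg$. Throughout, $n\ge2$.

## 2 Control Lyapunov Functions for Sampled Systems

This section introduces the control problems and the quantities to be estimated.

### 2.1 Sampled Uncertain Linear Systems

We consider the Euler model

$$x^+=x+\tau\big((A+S)x+Bu\big),\qquad S\in\operatorname{conv}(S_1,\dots,S_m),$$

where $S$ is unknown and may change at every step. The constraint sets $\mathbb X\subseteq\mathbb R^n$ and $\mathbb U$ are closed and convex, with $0$ in their interiors. The stage cost is $\tau L$, where $L(x,u)=x^\intercal Qx+u^\intercal Ru$.

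**Assumption 1.** The pair $(A,B)$ is stabilizable and $Q,R\succ0$. The solution $P\succ0$ of $A^\intercal P+PA-PBR^{-1}B^\intercal P+Q=0$ satisfies $S_a^\intercal P+PS_a=0$ for all $a$.

The last condition says that the uncertainty is *lossless*. It holds automatically in the nominal case $m=1$, $S_1=0$. It also holds for port-Hamiltonian plants $\dot x=(J-D)x+Bu$ with uncertain skew-symmetric $J$, symmetric $D$, and $Q=D+\frac14BR^{-1}B^\intercal\succ0$.

Put $K=-R^{-1}B^\intercal P$ and $F_a=A+S_a+BK$. Fix an ellipsoid $\Omega=\{x\mid x^\intercal Px\le\rho\}$, $\rho>0$, so small that $6\Omega\subseteq\operatorname{int}\mathbb X$ and $6K\Omega\subseteq\operatorname{int}\mathbb U$. After scaling $L$ and changing coordinates, $P=\frac12I$ and $\Omega=\mathbb B_1$. The Riccati equation then reads

$$x\cdot\big((A+S_a)x+Bu\big)+L(x,u)=d^\intercal Rd,\qquad d=u-Kx.\tag{2}$$

In particular, $x\cdot F_ax=-L(x,Kx)\le-c|x|^2$.

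### 2.2 Nearly Optimal CLFs

**Definition 1.** A *polyhedral CLF* is a function $M:\mathbb R^n\to[0,\infty]$ with a polyhedral epigraph, a compact domain in $\mathbb X$, and at least one zero, that satisfies the control Lyapunov inequality (CLI):

$$\forall x\in\operatorname{dom}M,\ \exists u\in\mathbb U,\ \forall S:\qquad \tau L(x,u)+M(x^+)\le M(x).$$

These are the robust $\tau L$-CLFs of [1] whose epigraph is a polyhedron. The ones constructed below are positive definite, so they also meet the nominal definition of [1].

Let $M_\tau^\star$ be the infinite-horizon min-max cost. Every CLF satisfies $M\ge M_\tau^\star$. Moreover, for small $\tau$,

$$M_\tau^\star(x)\ge\tfrac12|x|^2\ \text{ on }\mathbb R^n,\qquad M_\tau^\star(x)\le\tfrac12(1+C\tau)|x|^2\ \text{ on }\Omega.\tag{3}$$

Indeed, (2) gives $\frac12|x|^2-\frac12|x^+|^2\le\tau L$ for every input, and trajectories of finite cost tend to $0$. For $u=Kx$, the same difference is at least $(1-C\tau)\tau L$. Summation gives both estimates.

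**Definition 2.** A polyhedral CLF is *$\varepsilon$-optimal* if $M\le M_\tau^\star+\varepsilon$ on $\Omega$. The least possible number of facets of its epigraph is $\mathsf f(\varepsilon,\tau)$, and the least possible number of vertices is $\mathsf v(\varepsilon,\tau)$.

Lower bounds on these numbers apply to every template and design objective in [1]. They remain valid if accuracy is demanded on a larger set, where constraints may be active.

### 2.3 Bracket Weights

The following definitions, and all of Sections 3 and 4, apply to arbitrary matrices $F_1,\dots,F_m$. Write $X_af(x)=F_ax\cdot\nabla f(x)$, and set

$$\mathfrak g_0=\{0\},\qquad\mathfrak g_1=\operatorname{span}(F_1,\dots,F_m),\qquad\mathfrak g_{j+1}=\mathfrak g_j+[\mathfrak g_1,\mathfrak g_j]\quad(j\ge1).$$

Their union is a Lie algebra $\mathfrak g$, and $[\mathfrak g_j,\mathfrak g_k]\subseteq\mathfrak g_{j+k}$. Let $n_j=\max_x\dim(\mathfrak g_jx)$. These maxima are attained simultaneously outside a proper algebraic set.

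Define weights $w_1\ge\dots\ge w_n$ by listing each integer $j$ exactly $n_j-n_{j-1}$ times and setting the remaining weights to $\infty$. For $0<h\le1$, put

$$\ell_i=h^{1/(2w_i-1)},\qquad\delta_i=\sqrt{h\ell_i},$$

with $\ell_i=1$ if $w_i=\infty$. Then $\delta_i=\ell_i^{w_i}$ for finite weights, and

$$\sqrt h\ge\delta_1\ge\dots\ge\delta_n\ge h,\qquad\delta_1\cdots\delta_n=h^\kappa.$$

## 3 Lower Bounds via Commutators

This section shows that the $\delta_i$ limit the widths of typical affine pieces. The idea is that the approximation error can change at an average rate of only $O(\varepsilon)$ along the closed-loop flows. A maneuver of duration $s$ moves the state by $s^j$ along a bracket of length $j$. Within one affine piece, the error bends by $s^{2j}$ over this distance, which forces $s^{2j}=O(\varepsilon s)$.

Let $\psi$ be the maximum of $N$ affine functions. Suppose that $e(x)=\psi(x)-\frac12|x|^2$ is $O(\varepsilon)$ on $\mathbb B_{3/4}$. For $\xi\in\partial\psi(x)-x$, convexity gives

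$$e(y)\ge e(x)+\xi\cdot(y-x)-\tfrac12|y-x|^2.\tag{4}$$

Taking $y=x+\sqrt\varepsilon\,\xi/|\xi|$ shows that

$$|\xi|=O(\sqrt\varepsilon)\qquad\text{for }x\in\mathbb B_{1/2}.\tag{5}$$

**Lemma 1.** Suppose in addition that, for one sign $\sigma\in\{-1,1\}$ and all $a$, we have $\sigma X_ae\le C\varepsilon$ almost everywhere on $\mathbb B_{1/2}$. Then $N\ge c\,\varepsilon^{-\kappa}$.

**Proof.** We use the scales $\ell_i,\delta_i$ with $h=\varepsilon$.

*Part I: Generators.* Let $\zeta\ge0$ be smooth, supported in $\mathbb B_{1/2}$, and equal to $1$ on $\mathbb B_{1/3}$. Integration by parts gives $\int\zeta X_ae=O(\varepsilon)$. Together with the one-sided bound, this yields $\|X_ae\|_{L^1(\mathbb B_{1/3})}=O(\varepsilon)$.

Let $E$ be a product of boundedly many factors $\exp(\pm sF_a)$, with $s>0$ small. Integrating along the flows and telescoping, we obtain

$$\|e\circ E^{\pm1}-e\|_{L^1(\mathbb B_{1/4})}=O(\varepsilon s).\tag{6}$$

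*Part II: Brackets.* Let $Z$ be an iterated bracket of length $j$. The corresponding iterated group commutator is such a product, and $E^{\pm1}=I\pm s^jZ+O(s^{j+1})$. Apply (4) and (5) with $y=E^{\pm1}x$ to get

$$\pm s^jZx\cdot\nabla e(x)\le|e(E^{\pm1}x)-e(x)|+O(s^{2j}+s^{j+1}\sqrt\varepsilon).$$

Hence,

$$\|Zx\cdot\nabla e\|_{L^1(\mathbb B_{1/4})}=O(\varepsilon s^{1-j}+s^j+s\sqrt\varepsilon).\tag{7}$$

For $j=w_i$ and $s=\ell_i$, the right side is $O(\delta_i)$.

*Part III: Counting.* Choose an interior point of $\mathbb B_{1/4}$ at which all the $n_j$ are attained. Near a small ball $\mathcal O$ about this point, there is a uniformly independent frame $Y_1,\dots,Y_n$ of the following kind. If $w_i<\infty$, then $Y_i(x)=Z_ix$ for a bracket $Z_i$ of length $w_i$. Otherwise, $Y_i$ is constant.

By (5), (7) and Markov's inequality, a subset of $\mathcal O$ of at least half its volume satisfies

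$$|Y_i(x)\cdot(q-x)|\le C\delta_i\quad\text{for all }i,\qquad q=\nabla\psi(x).$$

By (5), replacing $Y_i(x)$ with $Y_i(q)$ changes the left side by $O(\varepsilon)=O(\delta_i)$. The points of this subset with a given slope $q$ therefore lie in a parallelotope of volume $O(\delta_1\cdots\delta_n)=O(\varepsilon^\kappa)$. There are at most $N$ slopes. ∎

## 4 Node Construction via Lie Brackets

This section constructs $O(h^{-\kappa})$ weighted nodes with a discrete version of Fermat's rule. At a node that minimizes a smooth function plus the weight, the derivatives of that function along all the $X_a$ are $O(h)$.

### 4.1 Adapted Coordinates

Call a smooth function *$i$-tame* if it is $O(1)$ and so are its iterated derivatives, of any fixed order, along the fields $\delta_i\partial_1,\dots,\delta_i\partial_n$ and $\ell_iX_1,\dots,\ell_iX_m$. A $k$-tame function is $i$-tame for all $i\ge k$.

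**Lemma 2.** For each $i$, there is an $i$-tame map $\Theta_i$ on $\mathbb R^n$ with $O(1)$ components such that $\delta_iD\Theta_i(x)$ has at least $i$ singular values $\ge c$ at every $x\in\mathbb B_6$.

No constant-rank assumption is made on the spaces $\mathfrak g_jx$.

**Proof.** Write $j=w_i$, $\ell=\ell_i$ and $\delta=\delta_i$.

*Part I: A scaled Lie algebra.* Choose a basis $(Z_k)$ of $\mathfrak g$ with degrees $d_k$ such that the elements of degree at most $d$ span $\mathfrak g_d$. Let $\mathfrak a$ be the Lie algebra of affine fields $\alpha(x)=Zx+y$, where $Z\in\mathfrak g$ and $y\in\mathbb R^n$, viewed as matrices of size $n+1$. Declare the elements $\ell^{d_k}Z_k$ and the coordinate translations of length $\delta$ to be orthonormal.

Since $[\mathfrak g_d,\mathfrak g_{d'}]\subseteq\mathfrak g_{d+d'}$ and $\ell\le1$, we have $\|[\alpha,\alpha']\|\le C\|\alpha\|\|\alpha'\|$. Thus, on a ball whose radius is independent of $h$, the Baker–Campbell–Hausdorff series $\alpha*\alpha'$ converges and has uniformly bounded derivatives of each order. It satisfies $\exp(\alpha)\exp(\alpha')=\exp(\alpha*\alpha')$ as affine maps.

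*Part II: Charts.* Fix $z\in\mathbb B_6$. Let $\mathcal E\alpha=\alpha(z)$, $\mathfrak s=\ker\mathcal E$ and $\mathfrak m=\mathfrak s^\perp$. Since

$$\exp(\alpha)z-z=\Big(\int_0^1\exp(sZ)\,ds\Big)\alpha(z),$$

a small $\alpha$ satisfies $\exp(\alpha)z=z$ exactly when $\alpha\in\mathfrak s$.

By the inverse function theorem, every small $\alpha$ factors uniquely as $T(\alpha)*\alpha_0$ with small $T(\alpha)\in\mathfrak m$ and $\alpha_0\in\mathfrak s$. The size of the domain of $T$ and the bounds on its derivatives are uniform in $z$ and $h$. The derivative $DT(0)$ is the orthogonal projection onto $\mathfrak m$.

For a fixed small $\rho_0$, the map $t\mapsto\exp(t)z$ is injective on $\{t\in\mathfrak m\mid\|t\|<\rho_0\}$. Indeed, equal images give $(-t')*t\in\mathfrak s$, and so $t'=T(t)=t$. Its inverse $t_z$ satisfies

$$t_z\big(\exp(\alpha_1)\cdots\exp(\alpha_k)x\big)=T\big(\alpha_1*\dots*\alpha_k*t_z(x)\big)\tag{8}$$

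for $\alpha_1,\dots,\alpha_k$ near $0$. Taking a translation shows that the domain of $t_z$ is open and that $t_z$ is smooth. Differentiating (8) at $0$ shows that $t_z$ is $i$-tame on its domain and that $Dt_z(z)=(\mathcal E|_{\mathfrak m})^{-1}$.

Let $\xi$ be a unit vector orthogonal to $\mathfrak g_{j-1}z$, or to $\mathfrak gz$ if $j=\infty$. Then

$$\|\mathcal E^\intercal\xi\|^2=\delta^2+\sum_{d_k\ge j}\ell^{2d_k}(\xi\cdot Z_kz)^2=O(\delta^2).$$

This orthogonal complement has dimension at least $i$, because $w_1,\dots,w_i\ge j$. Hence $\delta Dt_z(z)$ has $i$ singular values $\ge c$. By (8), $\delta Dt_z(x)$ is a uniformly Lipschitz function of $t_z(x)$. So the same holds, with a smaller $c$, whenever $\|t_z(x)\|\le2\rho_1$, for a fixed $\rho_1<\rho_0/8$.

*Part III: Gluing.* Multiply $t_z$ by a fixed smooth cutoff of $\|t_z\|$ that equals $1$ up to $\rho_0/4$ and vanishes from $\rho_0/2$ on. Extension by zero gives an $i$-tame map $\hat t_z$ on $\mathbb R^n$. We identify its target $\mathfrak m$ isometrically with $\mathbb R^n$.

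Call two points *close* if one is mapped to the other by some $\exp(\alpha)$ with $\|\alpha\|\le\rho_1$. Choose a maximal set of centers in $\mathbb B_6$, no two of which are close. This set is finite, and every $x\in\mathbb B_6$ has a center $z$ with $\|t_z(x)\|\le2\rho_1$.

If the supports of $\hat t_z$ and $\hat t_{z'}$ meet, then $z'=\exp(\alpha')z$ with $\|\alpha'\|\le2\rho_0$. For two distinct such centers $z',z''$, we have

$$\rho_1<\|\alpha''*(-\alpha')\|\le C\|\alpha''-\alpha'\|.$$

By packing in $\mathfrak a$, each support meets only $O(1)$ others. Color the centers with $O(1)$ colors so that supports of the same color are disjoint. Sum the maps $\hat t_z$ within each color, and stack the sums to obtain $\Theta_i$. ∎

### 4.2 A Discrete Fermat Rule

**Proposition 1.** Fix $H>0$. For every small $h$, there are a node set $\mathcal N_h\subseteq\mathbb B_5$ and weights $\eta:\mathcal N_h\to[0,nh]$ with the following properties.

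1. Every ball of radius $\sqrt h$ contains $O(h^{n/2-\kappa})$ nodes. In particular, $|\mathcal N_h|=O(h^{-\kappa})$.
2. Every point of $\mathbb B_{9/2}$ is within distance $O(\sqrt h)$ of a node.
3. Let $\Phi\in C^2(\mathbb B_5)$ satisfy $\|\nabla^2\Phi\|\le H$. If a node $v\in\mathbb B_4$ minimizes $\Phi+\eta$ over $\mathcal N_h$, then
$$|\nabla\Phi(v)|=O(\sqrt h)\qquad\text{and}\qquad|X_a\Phi(v)|=O(h)\quad\text{for all }a.$$

**Proof.** A *chain* is a tuple $(\theta_1,\dots,\theta_n)$ in which $\theta_i$ is a component of $\Theta_i$. Given a chain, put $\nu_i=\delta_i\nabla\theta_i$. Let $\Gamma_i$ be the Gram determinant of $\nu_1,\dots,\nu_i$, and let $\Pi_i$ be the orthogonal projection onto their orthogonal complement. We set $\Gamma_0=1$ and $\Pi_0=I$. Both $\nu_i$ and $\Gamma_i$ are $i$-tame.

There is a constant $b>0$ such that, given $x\in\mathbb B_6$ and $\theta_1,\dots,\theta_{i-1}$, some choice of $\theta_i$ satisfies

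$$|\Pi_{i-1}\nu_i|^2\ge b,\qquad\text{and hence}\qquad\Gamma_i\ge b\,\Gamma_{i-1},\qquad\text{at }x.\tag{9}$$

Indeed, the range of $\Pi_{i-1}$ has dimension at least $n-i+1$. By Lemma 2, it contains a unit vector $t$ with $|\delta_iD\Theta_i\,t|\ge c$, and $\Theta_i$ has $O(1)$ components.

Set $g_i=(b/4)^i$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Define the penalties $\pi_i=\delta_i^2\chi(\Gamma_i/g_i)$. Tameness and $\delta_i^2=h\ell_i$ give

$$\nabla\pi_i=O(\delta_i),\qquad\nabla^2\pi_i=O(1),\qquad X_a\pi_i=O(h).\tag{10}$$

Let $\beta>0$ be a small constant. A point $x\in\mathbb B_5$ is *admissible to level $i$* for a chain if

$$\theta_k(x)\in\beta\mathbb Z\quad\text{and}\quad\Gamma_k(x)\ge g_k\qquad\text{for all }k\le i.$$

The nodes are the points admissible to level $n$ for some chain. The weight $\eta(v)$ is the least value of $\sum_i\pi_i(v)$ over these chains. The constants in Parts I and II do not depend on $\beta$.

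*Part I: Sliding and completion.* Let $y$ be admissible to level $i-1$, and let $t$ be a unit vector in the range of $\Pi_{i-1}(y)$. To *slide along $t$* means to follow $\dot x=\Pi_{i-1}(x)t$ from $x(0)=y$. Where $\Gamma_{i-1}\ge g_{i-1}/2$, the derivative of $\Pi_{i-1}$ is $O(1/\delta_i)$. Consequently, for $0\le s\le c\delta_i$:

- $\theta_1,\dots,\theta_{i-1}$ stay constant;
- every $i$-tame function changes by $O(s/\delta_i)$;
- $x(s)=y+st+O(s^2/\delta_i)$.

Suppose now that also $y\in\mathbb B_{9/2}$ and $\Gamma_k(y)\ge\frac32g_k$ for $k<i$. We claim that $\theta_1,\dots,\theta_{i-1}$ can be *completed* to a chain with a node $v'$ such that

$$|v'-y|=O(\beta\delta_i),\qquad\theta_k(v')=\theta_k(y)\ \ (k<i),\qquad\pi_k(v')=0\ \ (k\ge i).\tag{11}$$

Choose $\theta_i$ by (9), so that $\Gamma_i(y)\ge4g_i$, and slide in the direction of $\Pi_{i-1}\nu_i$. The function $\theta_i$ increases at a rate of at least $c/\delta_i$, so it reaches $\beta\mathbb Z$ within distance $O(\beta\delta_i)$. Repeat this for the levels $i+1,\dots,n$. Once $\theta_k$ has been chosen, $\Gamma_k$ changes by only $O(\beta)$. For small $\beta$, we end with $\Gamma_k\ge g_k$ for $k<i$ and $\Gamma_k\ge3g_k$ for $k\ge i$, which proves (11).

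The case $i=1$ proves statement 2. The bound on $\nabla\Phi(v)$ in statement 3 follows by comparing $v$ with a node nearest to $v-C\sqrt h\,\nabla\Phi(v)/|\nabla\Phi(v)|$, for a large $C$.

*Part II: Optimality at each level.* Let $v$ be as in statement 3, with a chain that attains $\eta(v)$. Put

$$\Phi_i=\Phi+\pi_1+\dots+\pi_i,\qquad\xi_i=\Pi_{i-1}(v)\nabla\Phi_{i-1}(v).$$

We prove by induction on $i$ that

$$|\xi_i|\le\delta_i\qquad\text{and}\qquad\Gamma_i(v)\ge2g_i.\tag{12}$$

Assume (12) for all $k<i$, and write

$$\nabla\Phi_{i-1}(v)=\xi_i+\sum_{k<i}\lambda_k\nu_k(v).$$

Let $(t_k)$ be the basis of $\operatorname{span}(\nu_1,\dots,\nu_{i-1})$ dual to $(\nu_k)$ at $v$. It is bounded because $\Gamma_{i-1}(v)\ge g_{i-1}$. Since $t_k$ lies in the range of $\Pi_{k-1}$, (10) and (12) give

$$\lambda_k=t_k\cdot\Big(\xi_k+\sum_{k\le l<i}\nabla\pi_l\Big)=O(\delta_k).$$

Slide from $v$ along $-\xi_i/|\xi_i|$ for the time $s=\sqrt\beta\,\delta_i$. If $\xi_i=0$, use any unit vector in the range of $\Pi_{i-1}(v)$. Then complete to a node $v'$. For small $\beta$, we have $|v'-v|=O(s)$ and $\xi_i\cdot(v'-v)\le-s|\xi_i|/2$.

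For $k<i$, the equality $\theta_k(v')=\theta_k(v)$ implies $\nu_k(v)\cdot(v'-v)=O(s^2/\delta_k)$. Taylor's formula therefore gives

$$\Phi_{i-1}(v')\le\Phi_{i-1}(v)-\tfrac12s|\xi_i|+Cs^2.$$

The two chains share their first $i-1$ functions. Minimality of $v$ and (11) thus give $\Phi_{i-1}(v)+\pi_i(v)\le\Phi_{i-1}(v')$. It follows that

$$\tfrac12\sqrt\beta\,\delta_i|\xi_i|+\pi_i(v)\le C\beta\delta_i^2.$$

For small $\beta$, this yields $|\xi_i|\le\delta_i$ and $\pi_i(v)<\delta_i^2$, which proves (12). We now fix $\beta$.

*Part III: The derivative along $X_a$.* Let $(t_i)$ be dual to $\nu_1,\dots,\nu_n$ at $v$. Then $F_av=\sum_ib_it_i$ with $b_i=\delta_iX_a\theta_i(v)=O(h/\delta_i)$. Since $t_i\cdot\nabla\Phi_{i-1}=t_i\cdot\xi_i$,

$$X_a\Phi(v)=\sum_ib_i\,t_i\cdot\xi_i-\sum_k\Big(X_a\pi_k-\sum_{i\le k}b_i\,t_i\cdot\nabla\pi_k\Big).$$

Every term is $O(h)$ by (10), (12), and $\delta_k\le\delta_i$ for $i\le k$. This proves statement 3.

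*Part IV: Counting.* Fix one of the $O(1)$ chains and a ball of radius $\sqrt h$. Let $c_0$ be a small constant. We claim that, for $i<n$, the points of this ball that are admissible to level $i$ are covered by

$$O\big(h^{n/2}(\delta_1\cdots\delta_i)^{-1}\delta_{i+1}^{-(n-i)}\big)$$

balls of radius $c_0\delta_{i+1}$. This is clear for $i=0$.

Consider one ball of radius $c_0\delta_i$. Its points admissible to level $i$ fall into $O(1)$ classes according to the values of $\theta_1,\dots,\theta_i$. If $x,y,z$ belong to one class, then $|\nu_k(z)\cdot(x-y)|\le Cc_0|x-y|$ for $k\le i$. Since $\Gamma_i(z)\ge g_i$, a small $c_0$ ensures that

$$|\Pi_i(z)(x-y)|\ge\tfrac12|x-y|.$$

As $\Pi_i(z)$ has rank $n-i$, the class is covered by $O((\delta_i/\delta_{i+1})^{n-i})$ balls of radius $c_0\delta_{i+1}$. This proves the claim by induction. For $i=n$, each class is a single point, so the number of nodes is $O(h^{n/2}/(\delta_1\cdots\delta_n))$. This is statement 1. ∎

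## 5 Complexity of Polyhedral CLFs

This section applies Lemma 1 and Proposition 1 to the control problem.

### 5.1 Nominal and Min-Max CLFs under Fast Sampling

**Theorem 1.** Let Assumption 1 hold, and let $\kappa$ be given by (1). There is a $c>0$ such that, for all small $\varepsilon$ and all $0<\tau\le c\varepsilon$,

$$\mathsf f(\varepsilon,\tau)\asymp\mathsf v(\varepsilon,\tau)\asymp\varepsilon^{-\kappa}.$$

**Proof.** Part I gives the lower bounds. Parts II–IV construct $O(\varepsilon)$-optimal CLFs, which suffices after rescaling $\varepsilon$.

*Part I: Lower bounds.* Let $M$ be $\varepsilon$-optimal. By (3), both $M$ and $M^\circ$ equal $\frac12|\cdot|^2+O(\varepsilon)$ on $\Omega$. For $p\in\partial M(x)$, the CLI and the subgradient inequality give an input $u$ with

$$p\cdot\big((A+S_a)x+Bu\big)+L(x,u)\le0\qquad\text{for all }a.$$

Subtracting (2) yields $(p-x)\cdot(F_ax+Bd)+d^\intercal Rd\le0$. Consequently,

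$$(p-x)\cdot F_ax\le C|p-x|^2\qquad\text{and}\qquad(x-p)\cdot F_ap\ge-C|p-x|^2.$$

By (5), Lemma 1 applies to $M$ with $\sigma=1$ and to $M^\circ$ with $\sigma=-1$. The affine pieces of $M$ are facets of its epigraph, and those of $M^\circ$ correspond to its vertices.

*Part II: A graded node set.* For a fixed small $\tau_1$, all matrices $I+\tau_1F_a$ are strict Euclidean contractions. They also contract any polyhedral norm $\gamma$ close enough to $|\cdot|$. Fix such a norm. By convexity,

$$|x|\le\gamma(x)\le\tfrac{12}{11}|x|,\qquad\gamma(x+\tau F_ax)\le(1-c\tau)\gamma(x)\quad(\tau\le\tau_1).\tag{13}$$

We choose large constants $H_0\ge18$ and then $\Lambda$. The $O$-constants in this part do not depend on $\Lambda$. Let $r$ range over $1,\frac12,\frac14,\dots,r_0$, where $\Lambda\varepsilon\le r_0<2\Lambda\varepsilon$. Put

$$q_r(x)=\tfrac12|x|^2+H_0(|x|-3)_+^3+\Lambda\varepsilon\big(r+|x|^2/r\big).$$

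The Hessian of $q_r$ is bounded by $H=3+12H_0$ on $\mathbb B_5$. Apply Proposition 1 with this $H$, and assign heights to three kinds of nodes:

- the origin has height $0$;
- each *node of scale $r$*, $v\in r\mathcal N_{\varepsilon/r}$, has height $q_r(v)+r^2\eta(v/r)$;
- each *outer node*, that is, each vertex of $\{\gamma\le6\}$, has height $H_0$.

There are $O(\sum_r(r/\varepsilon)^\kappa)=O(\varepsilon^{-\kappa})$ nodes. Let $M$ be their lower convex envelope. Its domain is $\{\gamma\le6\}$, on which $\frac12|x|^2\le M(x)\le H_0\gamma(x)/6$.

By statement 2, each $x\in\mathbb B_{3r}$ is a convex combination of nodes of scale $r$ within distance $O(\sqrt{\varepsilon r})$. Taylor's formula gives

$$M(x)\le q_r(x)+O(\varepsilon r)\qquad\text{on }\mathbb B_{3r}.\tag{14}$$

For $r=1$, this is the required accuracy once $\Lambda$ is fixed. For $r=r_0$ and large $\Lambda$, it gives $M\le4\Lambda\varepsilon r_0$ on the sphere of radius $r_0$. By convexity,

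$$M(x)\le4\Lambda\varepsilon|x|\qquad\text{on }\mathbb B_{r_0}.\tag{15}$$

Call a node $v$ *active for $p$* if it minimizes its height minus $p\cdot v$ among all nodes. Its height then equals $M(v)$. For large $\Lambda$, an active node of scale $r$ satisfies

$$r/4\le|v|\le4r.\tag{16}$$

To see this, we exclude four cases.

- If $|v|>4r$ and $r=1$, the height exceeds $H_0$.
- If $|v|>4r$ and $r<1$, then $q_r(v)-q_{2r}(v)\ge7\Lambda\varepsilon r$, contradicting (14).
- If $|v|<r/4$ and $r>r_0$, then $q_r(v)-q_{r/2}(v)\ge\Lambda\varepsilon r/4$, contradicting (14).
- If $|v|<r/4$ and $r=r_0$, the height is at least $\Lambda\varepsilon r_0$, contradicting (15).

We may thus apply statement 3 to $\Phi(y)=r^{-2}(q_r(ry)-rp\cdot y)$. It shows that

$$p=\nabla q_r(v)+\xi,\qquad|\xi|=O(\sqrt{\varepsilon r}),\qquad\xi\cdot F_av=O(\varepsilon r).\tag{17}$$

*Part III: A CLF with few vertices.* We claim that every node $v$ active for $p$ satisfies

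$$p\cdot F_av+L(v,Kv)+\varepsilon|v|\le0\qquad\text{for all }a.\tag{18}$$

This is trivial at the origin. At a node of scale $r$, the vector $\nabla q_r(v)$ is a multiple of $v$ with factor at least $1+2\Lambda\varepsilon/r$. By (2), (16) and (17), the left side of (18) is at most $(C-c\Lambda)\varepsilon r$, which is negative for large $\Lambda$.

At an outer node, $p$ is an outer normal of $\{\gamma\le6\}$, and comparison with the origin gives $p\cdot v\ge H_0$. Then (13) yields $p\cdot F_av\le-cH_0$. This proves (18) if $H_0$ is large.

Now let $\gamma(y)<6$ and $p\in\partial M(y)$. The point $y$ is a convex combination of nodes active for $p$. By convexity, (18) holds with $y$ in place of $v$. Some of these nodes lie in $\mathbb B_5$, since the active outer nodes lie in a proper face of the domain. Comparison with the outer nodes gives $-5|p|\le H_0-\frac{11}2|p|$, so $|p|\le2H_0$.

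Finally, let $x\in\operatorname{dom}M$ and $y=x+\tau F_ax$. Then $\gamma(y)<6$, and for $p\in\partial M(y)$,

$$\begin{aligned}M(y)-M(x)&\le\tau p\cdot F_ax=\tau p\cdot F_ay+O(\tau^2|x|)\\&\le-\tau L(x,Kx)-\tfrac12\tau\varepsilon|x|+O(\tau^2|x|).\end{aligned}\tag{19}$$

For $\tau\le c\varepsilon$, this is the CLI with $u=Kx$ and $S=S_a$. Convexity extends it to all $S$. Hence $\mathsf v=O(\varepsilon^{-\kappa})$.

*Part IV: A CLF with few facets.* The function $\psi=M^\circ$ has $O(\varepsilon^{-\kappa})$ affine pieces, and $0\le\psi\le\frac12|\cdot|^2$. Let $x\in\mathbb B_2$ and let $v$ be active for $x$, so that $v\in\partial\psi(x)$. This node is not outer, because $H_0>12$. If it is the origin, (15) gives $|x|\le4\Lambda\varepsilon$.

If $v$ has scale $r$, then $|\xi|=O(r/\sqrt\Lambda)\le r/8$ in (17). It follows that $|v|\le17/8$ and $|x|\ge r/8$, and that $x-v=2\Lambda\varepsilon v/r+\xi$.

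We now fix $\Lambda$ and allow constants to depend on it. In both cases, $|x-v|^2=O(\varepsilon|x|)$, and

$$v\cdot F_ax+L(x,Kx)=(v-x)\cdot F_av+O(|x-v|^2)=O(\varepsilon|x|).$$

By (13), every $g\in\partial\gamma(x)$ satisfies $g\cdot F_ax\le-c|x|$. For a large constant $\Lambda'$, define

$$\widetilde M=\psi+\Lambda'\varepsilon\gamma\qquad\text{on }\{\gamma\le2\},\tag{20}$$

and $\widetilde M=\infty$ elsewhere. At every point $x$ of the domain, the bounded subgradient $p=v+\Lambda'\varepsilon g$ satisfies $p\cdot F_ax+L(x,Kx)+\varepsilon|x|\le0$. The computation (19) shows that $\widetilde M$ is a CLF for $\tau\le c\varepsilon$. It is $O(\varepsilon)$-optimal. Since $\gamma$ has a fixed number of pieces, its epigraph has $O(\varepsilon^{-\kappa})$ facets. ∎

### 5.2 The Transition from Slow to Fast Sampling

In the nominal case, $n_j=1$ for all $j\ge1$, so $\kappa=(n+1)/2$. Placing nodes on trajectories, as in [7], covers the remaining sampling times.

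**Theorem 2.** Let Assumption 1 hold with $m=1$ and $S_1=0$. Uniformly for all small $\varepsilon,\tau>0$,

$$\mathsf f(\varepsilon,\tau)\asymp\mathsf v(\varepsilon,\tau)\asymp\varepsilon^{-n/2}\Big(1+\frac{\sqrt\varepsilon}{\varepsilon+\tau}\Big).$$

**Proof.** By Theorem 1, we may assume $\tau\ge c\varepsilon$. The argument for (3) shows that the discrete-time Riccati solution is $P_\tau=P+O(\tau)$. Its gain is therefore $K_\tau=K+O(\tau)$. A coordinate change $I+O(\tau)$ makes $P_\tau=\frac12I$.

In these coordinates, $M_\tau^\star\ge\frac12|\cdot|^2$, with equality on $\mathbb B_6$. The closed-loop matrix is $G=I+\tau F_1+O(\tau^2)$. It contracts both $|\cdot|$ and $\gamma$ by a factor $1-c\tau$. With $d=u-K_\tau x$ and $x^+=Gx+\tau Bd$, completing the square gives

$$\tfrac12|x^+|^2+\tau L(x,u)-\tfrac12|x|^2\ge\tau d^\intercal Rd,\qquad\text{with equality if }d=0.\tag{21}$$

*Part I: Lower bounds.* Let $M$ be $\varepsilon$-optimal and put $e=M-\frac12|\cdot|^2\ge0$. For each $x\in\operatorname{dom}M$, the CLI and (21) give a $d$ with

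$$e(x)\ge e(Gx+\tau Bd)+\tau d^\intercal Rd.$$

Applying (4) and (5) at $Gx$, we find $e(Gx)-e(x)\le\tau(C\sqrt\varepsilon|d|-c|d|^2)\le C\tau\varepsilon$ on $\mathbb B_{1/2}$.

For the conjugate, consider

$$\varphi(p)=\tfrac12|p|^2-M^\circ(p)=\min_x\big(e(x)+\tfrac12|p-x|^2\big).$$

Let $x$ attain this minimum, and use $Gx+\tau Bd$ as a competitor at $Gp$. This gives $\varphi(Gp)-\varphi(p)\le C\tau|p-x|^2\le C\tau\varepsilon$ on $\mathbb B_{1/2}$.

For $f=e$ and $f=\varphi$, a change of variables gives $\int\zeta(f\circ G-f)=O(\tau\varepsilon)$, with $\zeta$ as in Lemma 1. Hence (6) holds with $E=G$ and $s=\tau$. Estimate (7) then gives $\|X_1f\|_{L^1(\mathbb B_{1/4})}=O(\varepsilon+\tau)$.

The counting argument of Lemma 1 now applies with one width $\min(\varepsilon+\tau,\sqrt\varepsilon)$ and $n-1$ widths $\sqrt\varepsilon$. This proves both lower bounds.

*Part II: Upper bounds.* Choose $C$ with $|Gx|\ge(1-C\tau)|x|$. Take a $\sqrt h$-net in the shell $5(1-C\tau)\le|x|\le5$, together with all its forward iterates of norm at least $1/6$. Add a $\sqrt h$-net in $\mathbb B_{1/5}$. Use this set as $\mathcal N_h$, with $\eta=0$. Each orbit contributes $O(1/\tau)$ points, so

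$$|\mathcal N_h|=O\big(h^{-n/2}+h^{-(n-1)/2}/\tau\big).$$

Every point of norm between $1/5$ and $5$ is an iterate of a point in the shell, and $G$ is a contraction. Thus, statement 2 of Proposition 1 holds, and with it the gradient bound in statement 3. Moreover, if a node $v$ satisfies $1/4\le|v|\le4$, then $Gv$ and $G^{-1}v$ are nodes.

Build $M$ from these sets as in Theorem 1. Relations (14)–(16) and the bound on $|\xi|$ in (17) remain valid. Summing over $h=\varepsilon/r$ gives the claimed number of nodes.

Every vertex is an active node and satisfies $M(Gv)+\tau L(v,K_\tau v)\le M(v)$. For a node of scale $r$, this follows from (21), because $Gv$ is a node of the same scale and smaller norm. For an outer node, it follows from $M(Gv)\le(1-c\tau)H_0$. At the origin, it is trivial. Convexity extends the inequality to the domain, which proves the bound on $\mathsf v$.

For the facets, let $\psi=M^\circ$ and $\varphi=\frac12|\cdot|^2-\psi$. Let $x\in\mathbb B_2$, and let $v$ be active for $Gx$. The estimates $|Gx-v|^2=O(\varepsilon|x|)$ and, for a node of scale $r$, $r\le8|x|$ hold as in Part IV of Theorem 1. They give $\varphi(Gx)=O(\varepsilon|x|)$. Using the node $G^{-1}v$ at $x$ gives $\varphi(x)\le(1+C\tau)\varphi(Gx)$. By (21),

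$$\psi(Gx)+\tau L(x,K_\tau x)-\psi(x)=\varphi(x)-\varphi(Gx)\le C\tau\varepsilon|x|.$$

Thus, (20) is again a CLF for large $\Lambda'$, which proves the bound on $\mathsf f$. ∎

### 5.3 Invariant Polytopes under Weak Damping

The same exponents arise when no accuracy is prescribed and a polytope only has to be invariant.

**Theorem 3.** Let $F_1,\dots,F_m$ be skew-symmetric, with $\dim(\mathfrak gx)=n-1$ for all $x\ne0$. Consider the polytopes that contain $0$ in their interior and are invariant for

$$\dot x=(F-\varepsilon I)x,\qquad F\in\operatorname{conv}(\pm F_1,\dots,\pm F_m).$$

As $\varepsilon\to0$, their least number of facets and their least number of vertices both have order $\varepsilon^{1/2-\kappa}$.

**Proof.** The family of system matrices is closed under transposition. Polarity therefore preserves invariance, and it suffices to count facets.

For the upper bound, apply Proposition 1 with $H=1$ and set

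$$\psi(x)=\max_{v\in\mathcal N_h}\big(v\cdot x-\tfrac12|v|^2-\eta(v)\big).$$

On $\mathbb B_2$, we have $\psi(x)=\frac12|x|^2+O(h)$, and maximizing nodes are within $O(\sqrt h)$ of $x$. The facets of the polytope $\{\psi\le\frac12\}$ therefore come from nodes within $O(\sqrt h)$ of the unit sphere. By statement 1, there are $O(h^{1/2-\kappa})$ such nodes.

At a boundary point $x$, each active facet normal $v$ satisfies $v\cdot x\ge\frac12$. Skew-symmetry and statement 3, with $\Phi=\frac12|\cdot-x|^2$, give $v\cdot F_ax=(v-x)\cdot F_av=O(h)$. For $h=c\varepsilon$, all admissible velocities thus point inward.

For the lower bound, let $\gamma$ be the gauge of an invariant polytope with $N$ facets. Invariance gives $\gamma(\exp(tF_a)x)\le\exp(\varepsilon|t|)\gamma(x)$. By the Chow–Rashevskii theorem [14] and compactness, bracket-generating fields on a compact connected manifold join any two points by flow segments of bounded total duration. Apply this to the unit sphere. After scaling the polytope, we obtain $\gamma(x)=(1+O(\varepsilon))|x|$. Now consider

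$$\psi=\max_{t\in\sqrt\varepsilon\,\mathbb Z\cap[0,1]}\big(t\gamma-\tfrac12t^2\big).$$

This function has $O(N/\sqrt\varepsilon)$ pieces and equals $\frac12|x|^2+O(\varepsilon)$ on $\mathbb B_{3/4}$. Since $X_a|x|^2=0$ and $|X_a\gamma|\le\varepsilon\gamma$ almost everywhere, Lemma 1 gives $N/\sqrt\varepsilon\ge c\,\varepsilon^{-\kappa}$. ∎

## 6 Illustration

This section evaluates the exponent for five test problems. Let $\mathbf i,\mathbf j,\mathbf k$ be the skew-symmetric $4\times4$ matrices of left multiplication by the quaternion units. Consider

$$\dot x=(A+S)x+u,\qquad L(x,u)=\tfrac12|x|^2+\tfrac12|u|^2,$$

with uncertain parameters $|\omega_k|\le1$. In every row below, the continuous-time value function is $\frac12|x|^2$ on $\Omega$, and the optimal feedback is $u=-x$.

| $A+S$ | $(n_1,n_2,n_3)$ | $\kappa$ |
|---|---|---|
| $\mathbf i$ | $(1,1,1)$ | $5/2$ |
| $\mathbf i+\omega_1\mathbf i$ | $(2,2,2)$ | $3$ |
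| $\mathbf i+\omega_1\mathbf j$ | $(2,3,4)$ | $49/15$ |
| $\omega_1\mathbf i+\omega_2\mathbf j$ | $(3,4,4)$ | $11/3$ |
| $\omega_1\mathbf i+\omega_2\mathbf j+\omega_3\mathbf k$ | $(4,4,4)$ | $4$ |

Nonzero quaternions are invertible, so $n_j=\dim\mathfrak g_j$. In the third row, for example, $\mathfrak g_1=\operatorname{span}(\mathbf i-I,\mathbf j)$. The first bracket adds $\mathbf k$, and the next adds $\mathbf i$. Hence $\kappa=1+1+\frac23+\frac35$. Approximating the value function without the CLI has exponent $2$ in all five cases.

For Theorem 3, take $F_1=\mathbf i$ and $F_2=\mathbf j$. The smallest invariant polytope has on the order of $\varepsilon^{-8/3}$ vertices. A uniform ray grid of spacing $\varepsilon$ has on the order of $\varepsilon^{-3}$, and is therefore not optimal.

## 7 Conclusions

For the problems considered here, the size of a nearly optimal polyhedral CLF saturates once the sampling time falls below a constant multiple of the accuracy. Its limiting order is determined by the Lie brackets of the closed-loop dynamics. A direction first reached by a bracket of length $j$ contributes $j/(2j-1)$ to the exponent, while a direction that is never reached contributes $1/2$. No choice of template in [1] can improve on these rates.

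The results have three limits. The upper bounds concern a region in which the constraints are inactive and the uncertainty is lossless. Facets and vertices are minimized separately, and we have not shown that one CLF attains both orders. Finally, for uncertain systems, the transition regime $\tau\gg\varepsilon$ is not determined here.
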